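\documentclass[reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{a4wide}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\D}{\mathbf D}
\newcommand{\M}{\mathcal M}
\newcommand{\K}{\mathcal K}
\newcommand{\NN}{\mathcal N}
\newcommand{\LL}{\mathcal L}
\newcommand{\Q}{\mathcal Q}
\newcommand{\one}{\mathbf 1_\omega}
\newcommand{\ob}{\overline\omega}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title[When the Kalman condition fails at finitely many modes]{On local null controllability of semilinear degenerate systems when the Kalman condition fails at finitely many modes}
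\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A one-dimensional parabolic system, possibly degenerate, with constant coupling, a diagonalizable diffusion matrix and internal controls may violate the Kalman condition in only a finite number $N$ of directions. We ask whether a nonlinear reaction term recovers them. Under a nondegeneracy assumption on its quadratic part, and for any number of equations, controls and lost directions, we give two necessary and sufficient conditions: an algebraic one for local null controllability at every time, and a frequency-domain one for local null controllability at some time. The first involves the signs of the lost eigenfunctions on the control region. Under the same assumption we characterize the minimal time, exactly if $N\le2$ and up to a factor $N$ in general.
\end{abstract}

\maketitle

\section{Introduction and main results}

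This paper is concerned with the semilinear control problem
\begin{equation}\label{sys}
\begin{cases}
\partial_tY=(\D\M+A)Y+G(Y)+Bv\one&\text{in }(0,T)\times(0,1),\\
\mathbf CY=0&\text{on }(0,T)\times\{0,1\},\\
Y(0)=Y_0&\text{in }(0,1).
\end{cases}
\end{equation}
The state $Y$ has values in $\R^n$ and the control $v$ in $\R^m$. The set $\omega$ is open and nonempty, with $\ob\subset(0,1)$. The matrices $\D$, $A$, $B$ are real and constant, and $\D$ is diagonalizable with positive eigenvalues. The reaction $G\in\mathcal C^2(\R^n;\R^n)$ satisfies $G(0)=0$ and $G'(0)=0$. Finally $\M y=(ay_x)_x$, where
\begin{equation}\label{a}
a\in\mathcal C([0,1])\cap\mathcal C^1((0,1]),\qquad a>0\ \text{ and }\ xa'\le Ka\ \text{ on }(0,1],\qquad 0\le K<2 .
\end{equation}
The condition $\mathbf CY=0$ means that $Y=0$ at $x=1$, and that at $x=0$ one has $Y=0$ if $K<1$ (weak degeneracy) and $aY_x=0$ if $K\ge1$ (strong degeneracy). The choice $a\equiv1$ is allowed.

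The linear case $G=0$ is well understood. Ammar-Khodja, Benabdallah, Dupaix and Gonz\'alez-Burgos \cite{ABDG} characterized null controllability by a Kalman condition for uniformly parabolic systems, and Ait Benhassi, Fadili and Maniar \cite{AFM} did so for degenerate ones. Later works treat non-diagonalizable diffusion \cite{LZ}, measurable control sets \cite{CL} and time-dependent matrices \cite{ALL}. For nonlinear parabolic systems with an uncontrollable linearization, Coron, Guerrero and Rosier \cite{CGR} and Le Balc'h and Takahashi \cite{LT} control cascades coupled by odd powers, in which whole components are lost at first order.

The loss of finitely many directions has mostly been studied for a scalar input $u(t)$. For the KdV equation at critical lengths, the nonlinearity restores controllability in small time for some lengths \cite{CC}, and in large time for all the others \cite{CeC}. Coron, Koenig and Nguyen \cite{CKN} showed that a positive time can be necessary, and asked for the optimal one. For scalar-input parabolic equations, Beauchard and Marbach \cite{BM} found quadratic obstructions and constructed particular nonlinearities that restore small-time null controllability. We know of no work on the corresponding critical case of \eqref{sys}, which we now describe.

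Let $H^1_a$ be the space of those $u\in L^2(0,1)$ that are locally absolutely continuous on $(0,1]$, with $\sqrt a\,u_x\in L^2(0,1)$ and $u(1)=0$, and also $u(0)=0$ if $K<1$. The operator $-\M$ is associated with the form $\int au_x^2$ on $H^1_a$. It has simple eigenvalues $0<\lambda_1<\lambda_2<\cdots$ and an orthonormal basis of eigenfunctions $\Phi_p$. Set
\[
L=\D\M+A,\qquad L_p=-\lambda_p\D+A,\qquad \K_p=[L_p^{n-1}B|\cdots|L_pB|B].
\]
The Kalman operator $\K=[L^{n-1}B|\cdots|LB|B]$ acts as $\K_p$ on the $p$-th mode, and the condition of \cite{ABDG,AFM} is the vanishing of
\[
\NN:=\Ker\K^*=\bigoplus_{p\ge1}(\Ker\K_p^*)\,\Phi_p .
\]
As observed in \cite[Section 2]{AFM}, the rank of $\K_p$ is deficient either for all $p$ or for finitely many. When $\D$ is scalar this rank does not depend on $p$. Otherwise there is an intermediate situation, which \emph{we assume throughout}:
\begin{equation}\label{crit}
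0<N:=\dim\NN<\infty .
\end{equation}
Does the reaction $G$ give these $N$ directions back?

We call \eqref{sys} \emph{locally null controllable at time $T$} if for every $\eta>0$ there is $\delta>0$ such that, whenever $\|Y_0\|_\infty\le\delta$, some $v\in L^2$ produces a solution with $\|Y\|_\infty\le\eta$ and $Y(T)=0$.

Let $q=\frac12G''(0)$, extended to a symmetric $\C$-bilinear map $\C^n\times\C^n\to\C^n$, so that $q(y,\bar y)\in\R^n$. The directions in which the control can make the state oscillate form the compact set
\[
S=\big\{y\in\C^n:\ |y|=1,\ (i\nu+\sigma\D)y\in B\C^m\text{ for some }\nu\in\R,\ \sigma\ge0,\ (\nu,\sigma)\ne(0,0)\big\}.
\]
The space $\NN$ is invariant under $L^*$. For $\psi\in\NN$ and $t\in\R$ we write $\psi(t)=e^{-tL^*}\psi$ and
\[
H_\psi(t,x,y)=\psi(t,x)\cdot q(y,\bar y).
\]
Our nondegeneracy assumption is the following.
\begin{itemize}
\item[(H)] If $\psi\in\NN\setminus\{0\}$ and $H_\psi\ge0$ on $I\times\ob\times S$ for some nonempty open interval $I$, then there is no $(x,y)\in\ob\times S$ such that $H_\psi(\cdot,x,y)\equiv0$.
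\end{itemize}
For $N=1$ it says that $\psi(x)\cdot q(y,\bar y)$ either changes sign or has no zero on $\ob\times S$. It holds for all $q$ outside a closed null set, provided that the eigenvalues of $L^*|_\NN$ are geometrically simple and that the $\Phi_p$ occurring in $\NN$ have no zero on $\partial\omega$ (Proposition \ref{generic}).

\begin{theorem}\label{T1}
Assume \eqref{crit} and {\rm(H)}. System \eqref{sys} is locally null controllable at every time $T>0$ if and only if no $\psi\in\Ker\K^*$ satisfies
\begin{equation}\label{alg}
\psi(x)\cdot q(y,\bar y)>0\qquad\text{for all }x\in\ob,\ y\in S .
\end{equation}
\end{theorem}

\begin{theorem}\label{T2}
Assume \eqref{crit} and {\rm(H)}. System \eqref{sys} is locally null controllable at some time if and only if the following holds. For every $\psi\in\NN\setminus\{0\}$ with $L^*\psi=\mu\psi$, $\mu\in\R$, there are $s\in\C$ and complex-valued functions $Z\in D(L)$, $w\in L^\infty(\omega)^m$ such that
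\begin{equation}\label{freq}
\re s=\frac\mu2,\qquad Z\perp\NN,\qquad(s-L)Z=Bw\one,\qquad\int_0^1\psi\cdot q(Z,\bar Z)\,dx<0 .
\end{equation}
\end{theorem}

Both theorems come from a description of the minimal time. A \emph{loop} on a compact interval $I$ is a solution on $\R\times(0,1)$ of $\partial_tY=LY+Bv\one$, with $v$ bounded, such that $Y$ and $v$ vanish for $t\notin I$. Loops on $I$ form a vector space $\LL_I$, and we write $\LL_T=\LL_{[0,T]}$. Define a bilinear map $\Q$ with values in $\NN$ by
\[
\langle\Q(Y,W),\psi\rangle=Q_\psi(Y,W):=\int_\R\int_0^1\psi(t,x)\cdot q(Y,W)\,dx\,dt,\qquad\psi\in\NN,
\]
and abbreviate $\Q(Y)=\Q(Y,Y)$, $Q_\psi(Y)=Q_\psi(Y,Y)$. With the convention $\sup\emptyset=0$, put
\begin{equation}\label{Tstar}
T_*=\sup\big\{T>0:\ \exists c>0,\ \forall Y\in\LL_T,\ \ |\Q(Y)|\ge c\|Y\|_{L^2}^2\big\}\in[0,\infty].
\end{equation}

\begin{theorem}\label{T3}
Assume \eqref{crit}.
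\begin{enumerate}
\item If $0<T<T_*$, system \eqref{sys} is not locally null controllable at time $T$.
\item Under {\rm(H)}, it is locally null controllable at every time $T>NT_*$, and at every time $T>T_*$ if $N\le2$. For small data one can achieve $\|v\|_\infty+\|Y\|_\infty\le C_T\|Y_0\|_\infty^{1/2}$.
\end{enumerate}
\end{theorem}

Unlike in the linear theory, the position of $\omega$ matters. Consider
\begin{equation}\label{ex}
\partial_ty_1=(\M+\lambda_p)y_1+y_1^2+v\one,\qquad\partial_ty_2=2(\M+\lambda_p)y_2+v\one,
\end{equation}
where $\omega$ is an interval whose endpoints are not zeros of $\Phi_p$. This system is locally null controllable at every time exactly when $\omega$ contains a zero of $\Phi_p$. For $p=1$ it is so at no time. For $a\equiv1$ with Dirichlet conditions, $p=2$ and $\ob\subset(\frac12,1)$, its minimal time is positive and finite (Remark \ref{R1}).

We do not decide the case $T=T_*$, nor the range $T_*<T\le NT_*$ when $N\ge3$, and we give no characterization when (H) fails.

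The general scheme is the power series method of \cite{CC}, and the role of the zeros of a quadratic map is familiar from \cite{AS}. Two points carry the proofs. The first is an exact computation of the limits of $\Q$ along oscillating loops. The second is that an approximate zero of $\Q$, given some more time, can be perturbed in every direction of $\NN$.

Section 2 contains the spectral and linear tools, and Section 3 the analysis of $\Q$. The three theorems are proved in Section 4. We write $X=L^2(0,1)^n$, and $\|\cdot\|$ for the $L^2$ norm in space or in space-time, according to the argument. The letters $c$, $C$ stand for positive constants, not always the same.

\section{Spectrum of $\M$ and some linear and algebraic tools}

By \eqref{a} we have $a(x)\ge a(1)x^K$. Together with $u(x)^2\le\|\sqrt a\,u_x\|^2\int_x^1a^{-1}$, this gives the compactness of $H^1_a\subset L^2(0,1)$ and the bound $\|u\|+\|xu_x\|\le C\|\sqrt a\,u_x\|$.

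The following facts are standard once $\D$ is diagonalized. The semigroup $e^{tL}$ is bounded on $X$ and on $L^\infty$, locally uniformly in $t\ge0$. If $d$ is the least eigenvalue of $\D$, then $|e^{tL_p}|\le Ce^{(C-d\lambda_p)t}$. By the Aubin--Lions lemma, the solution map of $(\partial_t-L)Z=F$, $Z(0)=0$, satisfies
\begin{equation}\label{compact}
F\mapsto Z\ \text{ is compact from }L^2(0,T;((H^1_a)')^n)\text{ to }L^2(0,T;X).
\end{equation}
If $\chi$ is smooth and $\chi_x$ is compactly supported in $(0,1)$, then
\begin{equation}\label{comm}
\M(\chi u)=\chi\M u+2(a\chi_xu)_x-(\M\chi)u .
\end{equation}
Finally, $\Ker\K_p^*$ is an $L_p^*$-invariant subspace of $\Ker B^*$. Hence every solution of $(\partial_t-L)Z=F+Bv\one$ satisfies
\begin{equation}\label{lost}
\langle Z(t),\psi(t)\rangle=\langle Z(0),\psi\rangle+\int_0^t\langle F(s),\psi(s)\rangle\,ds,\qquad\psi\in\NN .
\end{equation}

\begin{lemma}\label{spec}
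\begin{enumerate}
\item $\lambda_{p+1}-\lambda_p\ge c\sqrt{\lambda_p}$, and consequently $\lambda_p\ge cp^2$.
\item $\|\Phi_p\|_\infty\le C\lambda_p^C$.
\item There are numbers $\gamma_p\ge c$ such that, for every nonzero $\chi\in\mathcal C_c^\infty(0,1)$, one has $|\Phi_p|\le C_\chi\gamma_p$ on $\supp\chi$ and $\|\chi\Phi_p\|\ge c_\chi\gamma_p$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Let $u\in D(\M)$, $\lambda>0$ and $f=\M u+\lambda u$. The usual multiplier $xu_x$ gives
\[
\big(x(au_x^2+\lambda u^2)\big)_x=(a-xa')u_x^2+\lambda u^2+2xfu_x\ge(1-K)au_x^2+\lambda u^2+2xfu_x .
\]
Integrate over $(\varepsilon,1)$, drop the boundary term at $\varepsilon$, which has the right sign, and let $\varepsilon\to0$. Since $\lambda\|u\|^2=\|\sqrt a\,u_x\|^2+\int fu$, we get
\begin{equation}\label{mult}
a(1)u_x(1)^2\ge(2-K)\|\sqrt a\,u_x\|^2-C\|f\|\,\|\sqrt a\,u_x\| .
\end{equation}
Take $\lambda=\lambda_p$ and a unit vector $u$ in the span of $\Phi_p,\Phi_{p+1}$ with $u_x(1)=0$. Then $\sqrt{\lambda_p}\le\|\sqrt a\,u_x\|\le C\|f\|\le C(\lambda_{p+1}-\lambda_p)$.

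(2) If $K<1$, then $1/a\in L^1$ and $|\Phi_p|\le C\sqrt{\lambda_p}$. If $K\ge1$, then $a\Phi_p'=-\lambda_p\int_0^x\Phi_p$. A bound $\int_0^x|\Phi_p|\le Mx^{1-\beta}$ with $0\le\beta\le\frac12$ therefore gives $|\Phi_p|\le C\lambda_pMx^{-\beta'}$, where $\beta'=\max(0,\beta-1+K/2)$. Starting from $M=1$ and $\beta=\frac12$, we reach $\beta'=0$ in finitely many steps.

(3) Put $e_p=a\Phi_p'^2+\lambda_p\Phi_p^2$ and $\gamma_p^2=e_p(1)/\lambda_p$. By \eqref{mult}, $\gamma_p^2\ge2-K$. As $e_p'=-a'\Phi_p'^2$, Gronwall's lemma shows that $e_p$ is comparable to $\lambda_p\gamma_p^2$ on $\supp\chi$. This gives the upper bound. Moreover
\[
2\lambda_p\|\chi\Phi_p\|^2=\int\chi^2e_p+2\int a\chi\chi'\Phi_p\Phi_p'\ge\big(c\lambda_p-C\sqrt{\lambda_p}\big)\gamma_p^2,
\]
which is the lower bound for large $p$. For the remaining $p$, use that $\Phi_p$ has isolated zeros.
\end{proof}

Let $X_\Lambda$ be the span of the $\Phi_p$ with $\lambda_p\le\Lambda$. A spectral inequality for $a=x^\alpha$ is due to Buffe and Phung \cite{BP}. A rough version, valid under \eqref{a}, is enough here.

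\begin{lemma}\label{specineq}
For $\Lambda\ge1$ and $u\in X_\Lambda$ one has $\|u\|\le e^{C\Lambda^{2/3}}\|u\|_{L^2(\omega)}$.
\end{lemma}

\begin{proof}
Fix a nonzero $\chi\in\mathcal C_c^\infty(\omega)$ and $\varepsilon\in(0,1)$. By finite speed of propagation, the contraction $W=\cos(\varepsilon\sqrt{-\M/\Lambda})$ enlarges supports by at most $C\varepsilon\Lambda^{-1/2}$. By Lemma \ref{spec}, $\dim X_\Lambda\le C\sqrt\Lambda$, and the eigenvalues $w_p$ of $W$ on $X_\Lambda$ are at least $c\varepsilon^2/\Lambda$ apart. For $\lambda_p\le\Lambda$ set
\[
f_p=\prod_{r\ne p,\ \lambda_r\le\Lambda}\frac{W-w_r}{w_p-w_r}\,(\chi^2\Phi_p).
\]
If $\varepsilon$ is small, independently of $\Lambda$, then $f_p$ is supported in $\omega$. Moreover $\|f_p\|\le(C\Lambda)^{C\sqrt\Lambda}$ and $\langle u,f_p\rangle=\|\chi\Phi_p\|^2\langle u,\Phi_p\rangle$. Since $\|\chi\Phi_p\|\ge c$, summing over $p$ gives the claim.
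\end{proof}

\begin{lemma}\label{low}
Let $\Lambda\ge1$ and $0<\tau\le T$. To each $Z_0\in\NN^\perp$ one can associate linearly a control $v$, with $\|v\|_\infty\le C_T\tau^{-n}e^{C\Lambda^{2/3}}\|Z_0\|$, such that the solution of $(\partial_t-L)Z=Bv\one$, $Z(0)=Z_0$, satisfies $Z(\tau)\perp X_\Lambda^n$.
\end{lemma}

\begin{proof}
The number $\det(\K_p\K_p^*)$ is a polynomial in $\lambda_p$, and this polynomial is nonzero by \eqref{crit}. So every $\K_p$ has a right inverse on its range, of norm at most $C\lambda_p^C$. This range is $L_p$-invariant and contains the $p$-th coefficient $z_p$ of $Z_0$.

Take $\theta\in\mathcal C_c^\infty(0,\tau)$ with $\int\theta=-1$ and $|\theta^{(j)}|\le C_j\tau^{-j-1}$. Use the right inverse to write $\theta(t)e^{tL_p}z_p=\sum_{j<n}L_p^jBg_j(t)$, and put $u_p=\sum_jg_j^{(j)}$. Integration by parts gives $\int_0^\tau e^{-tL_p}Bu_p\,dt=-z_p$. Thus $u_p$ steers $z'=L_pz+Bu_p$ from $z_p$ to $0$, and $|u_p|\le C_T\tau^{-n}\lambda_p^C|z_p|$.

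Let $(\Theta_p)$ be the basis of $X_\Lambda$ dual to $(\Phi_p)$ for the scalar product of $L^2(\omega)$. By the two previous lemmas, $\|\Theta_p\|_\infty\le e^{C\Lambda^{2/3}}$. The control $v=\sum_{\lambda_p\le\Lambda}u_p(t)\Theta_p(x)$ has the required properties.
\end{proof}

The next statement combines the iteration of Lebeau and Robbiano \cite{LR} with the source term method of Liu, Takahashi and Tucsnak \cite{LTT}. Fix $T>0$. Let $t_0=0$ and $t_{k+1}=t_k+2\tau_k$, where $\tau_k=c_T(k+1)^{-2}$ and $c_T$ is such that $t_k\to T$. Put $\rho(t)=\rho_k:=\exp(-(3/2)^k)$ on $[t_k,t_{k+1})$. Let $\Pi$ be the orthogonal projection onto $\NN$, and define $J(F)\in\NN$ by $\langle J(F),\psi\rangle=\int_0^T\langle F(t),\psi(t)\rangle\,dt$.

\begin{proposition}\label{source}
There is a linear map $(Y_0,F)\mapsto(Z,v)$ such that
\begin{gather*}
(\partial_t-L)Z=F+Bv\one,\qquad Z(0)=Y_0-\Pi Y_0-J(F),\\
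\|Z/\rho\|_\infty+\|v\|_\infty\le C_T\big(\|Y_0\|_\infty+\|F/\rho^2\|_\infty\big).
\end{gather*}
We write $Z=\mathcal Z(Y_0,F)$.
\end{proposition}

\begin{proof}
Let $\Lambda_k=(k+1)^3(3/2)^k$. On $[t_k,t_k+\tau_k]$ use the control given by Lemma \ref{low} for $\Lambda_k$ and $Z(t_k)-\Pi Z(t_k)$. On $[t_k+\tau_k,t_{k+1}]$ use no control. This construction is linear.

Assume $\|Y_0\|_\infty+\|F/\rho^2\|_\infty=1$, and put $z_k=\|Z(t_k)\|_\infty$. By \eqref{lost}, $\langle Z(t_k),\psi(t_k)\rangle=-\int_{t_k}^T\langle F,\psi(t)\rangle\,dt$, so $\|\Pi Z(t_k)\|_\infty\le C\rho_k^2$. Hence, on $[t_k,t_{k+1}]$, the part of $Z$ generated by $\Pi Z(t_k)$ and $F$ is bounded by $C\rho_k^2$. The remaining part and the control are bounded by $M_kz_k$, where $\log M_k=o((3/2)^k)$.

On the modes above $\Lambda_k$, the norm of $e^{\tau_kL}:X\to L^\infty$ is at most
\[
C\sum_{\lambda_p>\Lambda_k}\lambda_p^Ce^{-d\lambda_p\tau_k}\le C\tau_k^{-C}e^{-d\Lambda_k\tau_k/2}\le C\rho_k^2/M_k .
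\]
Therefore $z_{k+1}\le C\rho_k^2(z_k+1)$. It follows first that $(z_k)$ is bounded, and then that $z_{k+1}\le C\rho_k^2=C\rho_{k+1}^{4/3}$. So $|Z|+|v|\le C(M_k\rho_k^{4/3}+\rho_k^2)\le C\rho_k$ on $[t_k,t_{k+1}]$.
\end{proof}

For $t>0$, the operator $e^{tL}$ maps $X$ into $L^\infty$ and preserves $\NN^\perp$. Taking $F=0$, we obtain the following.

\begin{corollary}\label{close}
In any time $\tau>0$, a bounded control steers the linear system from $Z_0\in\NN^\perp$ to $0$, with $\sup_t\|Z(t)\|\le C_\tau\|Z_0\|$.
\end{corollary}

We end this section with the genericity of (H).

\begin{proposition}\label{generic}
Assume that the complex eigenvalues of $L^*|_\NN$ are geometrically simple, and that $\Phi_p$ has no zero on $\partial\omega$ whenever $\Ker\K_p^*\ne\{0\}$. Then {\rm(H)} holds for all $q$ outside a closed set of Lebesgue measure zero.
\end{proposition}

\begin{proof}
The operator $L^*|_\NN$ is cyclic. It has finitely many invariant subspaces, and the projections onto the modes, which commute with it, are polynomials in it. Each invariant subspace thus has the form $\bigoplus_pW_p\Phi_p$ with $W_p\subset\R^n$. Let $\mathcal V$ be the finite family of all nonzero sums of such spaces $W_p$. For $V\in\mathcal V$ put
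\[
\Delta_V(q)=\min_{z\in V,\,|z|=1}\ \max_{y\in S}\ z\cdot q(y,\bar y).
\]
This is continuous in $q$. It vanishes exactly when $0$ lies on the boundary, in $V$, of the orthogonal projection of $\Gamma=\conv\{q(y,\bar y):y\in S\}$. Adding $(y\cdot y')b$ to $q(y,y')$ translates $\Gamma$ by $b\in\R^n$. The boundary of a convex set is null, so Fubini's theorem shows that $\{\Delta_V=0\}$ is a closed null set.

Suppose that (H) fails, with data $\psi$, $I$, $x_0$, $y_0$. The $\psi(t)$, $t\in I$, span an invariant subspace $\bigoplus W_p\Phi_p$. The vectors $\psi(t,x_0)$, $t\in I$, then span $V=\sum_{\Phi_p(x_0)\ne0}W_p$. They are orthogonal to $q(y_0,\bar y_0)$ and nonnegative on $\Gamma$. If $V\neq\{0\}$, this gives $\Delta_V(q)=0$.

If $V=\{0\}$, then $x_0\in\omega$, and $x_0$ is an interior minimum of $\psi(t,\cdot)\cdot\gamma$ for all $t\in I$ and $\gamma\in\Gamma$. So $\partial_x\psi(t,x_0)\perp\Gamma$. The zeros of the $\Phi_p$ are simple, so these derivatives span $V'=\sum_pW_p\neq\{0\}$, and $\Delta_{V'}(q)=0$.
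\end{proof}

\section{Quadratic estimates}

In this section all intervals $I$, $I'$, $I''$ are compact with nonempty interior. Elements of $\NN$ are bounded functions, so $\Q$ is continuous on $L^2(I;X)$. We denote by $\overline\LL_I$ the closure of $\LL_I$ in this space. Define $h(t,x,y)\in\NN$ by $\langle h(t,x,y),\psi\rangle=H_\psi(t,x,y)$. Let $Y^\tau=Y(\cdot-\tau)$, and let $E_\tau$ be the adjoint of $e^{-\tau L^*}|_\NN$. Then
\begin{equation}\label{transl}
\Q(Y^\tau,W^\tau)=E_\tau\Q(Y,W),\qquad h(t+\tau,x,y)=E_\tau h(t,x,y).
\end{equation}

\subsection{Oscillating loops}

Let $\mathcal E_I$ be the set of all limits $\lim\Q(Y_k)$, where $Y_k\in\LL_I$, $\|Y_k\|=1$ and $Y_k\rightharpoonup0$. By density, allowing $Y_k\in\overline\LL_I$ gives the same set.

\begin{proposition}\label{osc}
$\mathcal E_I=\conv h(I\times\ob\times S)$.
\end{proposition}

\begin{proof}
Step 1 is the argument for the convexity of joint essential numerical ranges \cite{LP}. Step 3 is Tartar's compensated compactness argument \cite{Ta}, in the parabolic scaling.

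\smallskip\noindent\textbf{Step 1: $\mathcal E_I$ is closed and convex.}
Closedness follows by a diagonal extraction. Given two sequences $Y_k$, $Y_k'$ as in the definition, replace the second by a subsequence such that $\langle Y_k,Y_k'\rangle\to0$ and $\Q(Y_k,Y_k')\to0$. After normalization, $\sqrt\beta\,Y_k+\sqrt{1-\beta}\,Y_k'$ realizes the corresponding convex combination of the two limits.

\smallskip\noindent\textbf{Step 2: $h(I\times\ob\times S)\subset\mathcal E_I$.}
The matrix $(i\nu+\sigma\D)^{-1}$ depends continuously on $(\nu,\sigma)\ne(0,0)$. Hence the $y\in S$ such that $(i\nu+\D)y\in B\C^m$ for some real $\nu\ne0$ are dense in $S$. Take such a $y$, and nonzero functions $\theta\in\mathcal C_c^\infty(\mathring I)$ and $\chi\in\mathcal C_c^\infty(\omega)$. With $\phi_p=\Phi_p/\gamma_p$, set
\[
U_p(t,x)=\theta(t)\chi(x)\phi_p(x)\re\big(e^{i\lambda_p\nu t}y\big).
\]
In $(\partial_t-L)U_p$, the terms carrying a factor $\lambda_p$ add up to $\lambda_p\theta\chi\phi_p\re(e^{i\lambda_p\nu t}(i\nu+\D)y)$, which takes values in the range of $B$. By \eqref{comm},
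\[
(\partial_t-L)U_p=Bv_p\one+\partial_xf_p+g_p,
\]
where each $v_p$ is bounded. The functions $U_p$, $f_p$, $g_p$ are all of the form $\re(e^{i\lambda_p\nu t}\phi_pF)$, with $F$ fixed, continuous and supported in $\supp\theta\times\supp\chi$. By Lemma \ref{spec}(3) they are bounded, and by the oscillation in $t$ they tend weakly to $0$ in $L^2$.

Let $R_p$ solve $(\partial_t-L)R_p=\partial_xf_p+g_p$ on $I$ with zero initial value. By \eqref{compact}, $\|R_p\|\to0$. The function $U_p-R_p$ is a controlled solution starting from $0$, so it stays in $\NN^\perp$. To the right of $\supp\theta$ it equals $-R_p$ and evolves freely. Its value at a fixed later time in $\mathring I$ therefore tends to $0$ in $X$. Steering this value to zero by Corollary \ref{close}, we obtain $Y_p\in\LL_I$ with $\|Y_p-U_p\|\to0$. Averaging the oscillations in $t$ gives
\[
\|Y_p\|^2=\frac12\iint\theta^2\chi^2\phi_p^2+o(1),\qquad
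\Q(Y_p)=\frac12\iint\theta^2\chi^2\phi_p^2\,h(t,x,y)+o(1).
\]
The first integral is bounded below by Lemma \ref{spec}(3). So $\mathcal E_I$ meets $\conv h(\supp\theta\times\supp\chi\times\{y\})$. It remains to shrink the supports and to use that $\mathcal E_I$ is closed.

\smallskip\noindent\textbf{Step 3: the reverse inclusion.}
Let $Y_k\in\LL_I$ with $\|Y_k\|=1$ and $Y_k\rightharpoonup0$. Fix $\psi\in\NN$, and consider the Hermitian form
\[
P(t,x;y)=\psi(t,x)\cdot q(y,\bar y)-|y|^2\min_{I\times\ob\times S}H_\psi .
\]
By the separation theorem it suffices to prove
\begin{equation}\label{lsc}
\liminf_k\iint P(t,x;Y_k)\,dx\,dt\ge0 .
\end{equation}

First take a smooth $\chi(x)$ that vanishes on $\ob$ and equals $1$ outside a small neighbourhood of $\ob$. The equation of $\chi Y_k$ contains no control, and \eqref{comm}, \eqref{compact} give $\|\chi Y_k\|\to0$. Thus $Y_k\to0$ strongly outside every neighbourhood of $\ob$.

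Let $\pi_B$ be the orthogonal projection onto $(B\C^m)^\perp$, and fix $\varepsilon>0$. Since $P\ge0$ on $I\times\ob\times S$, compactness provides $C_\varepsilon$ such that
\begin{equation}\label{symb}
P(t,x;y)\ge-\varepsilon|y|^2-C_\varepsilon\frac{|\pi_B(i\nu+\sigma\D)y|^2}{\nu^2+\sigma^2}
\end{equation}
for all $(t,x)\in I\times\ob$, $y\in\C^n$ and $(\nu,\sigma)\ne(0,0)$ with $\sigma\ge0$.

For small $r>0$, choose finitely many $\chi_j\in\mathcal C_c^\infty(\R\times(0,1))$, each supported within distance $r$ of a point $(t_j,x_j)\in I\times\ob$, such that $\sum\chi_j^2\le1$ with equality near $I\times\ob$. Fix $j$, and put $Z_k=\chi_jY_k$ and $a_j=a(x_j)$. From $\pi_BB=0$, \eqref{comm} and $\M Z=(aZ)_{xx}-(a'Z)_x$ we get
\[
\pi_B(\partial_t-a_j\D\partial_x^2)Z_k=\partial_x^2\big(\pi_B\D(a-a_j)Z_k\big)+\partial_xf_k+g_k,
\]
where $f_k$, $g_k$ are bounded in $L^2(\R^2)$ and $\|(a-a_j)Z_k\|\le Cr\|Z_k\|$.

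Take the Fourier transform in $(t,x)$, with dual variables $(\nu,\xi)$. On bounded sets, $\widehat Z_k\to0$ in $L^2$ by dominated convergence. Outside a large ball we apply \eqref{symb} with $y=\widehat Z_k$ and $\sigma=a_j\xi^2$. There the contribution of $f_k$ and $g_k$ is arbitrarily small, because $(1+\xi^2)/(\nu^2+\sigma^2)\to0$ at infinity. Plancherel's formula yields
\[
\iint P(t_j,x_j;Z_k)\ge-(\varepsilon+CC_\varepsilon r^2)\|Z_k\|^2-o(1)\qquad(k\to\infty).
\]
Replacing $(t_j,x_j)$ by $(t,x)$ costs at most $Cr\|Z_k\|^2$. Summing over $j$, and using the strong convergence away from $\ob$, we find that the left side of \eqref{lsc} is at least $-\varepsilon-CC_\varepsilon r^2-Cr$. Let $r\to0$, and then $\varepsilon\to0$.
\end{proof}

\subsection{From approximate zeros to all the lost directions}

The next lemma is a unique continuation property in time. Its proof adapts the parameter trick used to prove analyticity of parabolic flows \cite{An}.

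\begin{lemma}\label{uc}
Let $I'\subset\mathring I$, and let $\psi\in\NN$ satisfy $H_\psi>0$ on $I\times\ob\times S$. If $Y\in\overline\LL_{I'}$ and $Q_\psi(Y,W)=0$ for all $W\in\LL_I$, then $Y=0$.
\end{lemma}

\begin{proof}
Choose $I''$ with $I'\subset\mathring I''$ and $I''\subset\mathring I$. Let $P_\tau$ be the bounded operator on $\overline\LL_{I''}$ that represents the form $Q_{\psi(-\tau)}$. It is analytic in $\tau$. For small real $\tau$ we have $Y^\tau\in\overline\LL_{I''}$, and by \eqref{transl}
\[
Q_{\psi(-\tau)}(Y^\tau,W)=Q_\psi(Y,W^{-\tau})=0\qquad\text{for all }W\in\LL_{I''}.
\]
That is, $P_\tau Y^\tau=0$.

Let $(f_j)$ be a dense sequence in $L^2(\R;X)$ of functions whose Fourier transforms in time have compact support. For some $l$,
\[
\|W\|\le l\Big(\|P_0W\|+\sum_{j\le l}|\langle W,f_j\rangle|\Big)\qquad\text{for all }W\in\overline\LL_{I''}.
\]
Otherwise there would be unit vectors $W_l\rightharpoonup0$ with $Q_\psi(W_l)\to0$, which Proposition \ref{osc} excludes because $H_\psi>0$. Hence the operator $R_\tau W=(P_\tau W,(\langle W,f_j\rangle)_{j\le l})$ has the analytic left inverse $(R_0^*R_\tau)^{-1}R_0^*$ near $\tau=0$.

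Now $R_\tau Y^\tau=(0,(\langle Y^\tau,f_j\rangle)_{j\le l})$ is analytic in $\tau$, by the choice of the $f_j$. So $\tau\mapsto Y^\tau\in L^2(\R;X)$ is analytic near $0$. Suppose that $Y\ne0$, and let $t_0$ be the first point of its support in time. The restriction of $Y^\tau$ to $t<t_0$ vanishes for $\tau\ge0$, and hence also for small $\tau<0$. This contradicts the definition of $t_0$.
\end{proof}

Set $\kappa=1$ if $N\le2$, and $\kappa=N$ otherwise.

\begin{theorem}\label{onto}
Assume {\rm(H)} and $T>\kappa T_*$. There is a continuous map $\xi\mapsto Y_\xi$, from the closed unit ball of $\NN$ into a finite-dimensional subspace of $\LL_T$, such that $|\Q(Y_\xi)-\xi|\le\frac14$.
\end{theorem}

\begin{proof}
Let $\mathcal C=\R_+\mathcal E_{[0,T]}$ be the convex cone generated by $h([0,T]\times\ob\times S)$. By (H) no nonzero $\psi$ is orthogonal to $\mathcal C$, so $\mathcal C$ has nonempty interior.

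\smallskip\noindent\textbf{Step 1: a generalized zero of $\Q$.}
Choose $I'\subset\mathring I$ with $I\subset(0,T/\kappa)$ and $|I'|>T_*$. By \eqref{Tstar} and \eqref{transl} there are unit vectors $Y_k\in\LL_{I'}$ with $\Q(Y_k)\to0$. We may assume that $Y_k\rightharpoonup U\in\overline\LL_{I'}$. Then $\Q(Y_k-U)\to-\Q(U)$ and $\|Y_k-U\|^2\to1-\|U\|^2$. Proposition \ref{osc} gives
\begin{equation}\label{gz}
\Q(U)+\sum_i\alpha_ih_i=0,\qquad\|U\|^2+\sum_i\alpha_i=1,\qquad\alpha_i>0,\quad h_i\in h(I'\times\ob\times S),
\end{equation}
where the sums are finite and possibly empty. Consider the subspace
\[
V=\Q(U,\LL_I)+\operatorname{span}\{h_i\}\subset\NN .
\]
Put $\tau_1=0$. For $2\le j\le\kappa$ choose $\tau_j$ with $I+\tau_j\subset((j-1)T/\kappa,\,jT/\kappa)$, and set $V'=\sum_jE_{\tau_j}V$.

If $N\ge3$, we choose the $\tau_j$ so that $V'$ is the span $V_\infty$ of all the $E_\tau V$, $\tau\in\R$. This is possible. By analyticity, a proper subspace of $V_\infty$ contains $E_\tau V$ only for a discrete set of $\tau$. So each new $\tau_j$ can be made to increase the dimension, until $V_\infty$ is reached.

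\smallskip\noindent\textbf{Step 2: $V'$ meets the interior of $\mathcal C$.}
Otherwise, by separation, some $\psi\ne0$ is orthogonal to $V'$ and satisfies $H_\psi\ge0$ on $[0,T]\times\ob\times S$. We claim that $\psi$ can be chosen with
\begin{equation}\label{strict}
\psi\perp V,\qquad H_\psi>0\ \text{ on }I\times\ob\times S .
\end{equation}
If $N\le2$, the function $H_\psi(\cdot,x,y)$ solves a linear differential equation of order at most two. A zero in $(0,T)$ would be a double zero, so the function would vanish identically, contrary to (H). If $N\ge3$, the space $V_\infty^\perp$ is invariant under $e^{-sL^*}$. We may therefore replace $\psi$ by $\int_{-\delta}^\delta\psi(s)\,ds$ with $\delta$ small. By (H), each analytic function $H_\psi(\cdot,x,y)$ has isolated zeros, so this average satisfies \eqref{strict}.

By \eqref{strict}, each $h_i$ would satisfy both $\langle h_i,\psi\rangle=0$ and $\langle h_i,\psi\rangle>0$. So the sums in \eqref{gz} are empty, and $\|U\|=1$. But $Q_\psi(U,\cdot)=0$ on $\LL_I$, and Lemma \ref{uc} gives $U=0$. This is a contradiction.

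\smallskip\noindent\textbf{Step 3: construction of $Y_\xi$.}
Let $\bar U=\sum_jU^{\tau_j}$, and take $w\in V'\cap\operatorname{int}\mathcal C$. The intervals $I+\tau_j$ are disjoint, so by \eqref{transl} and \eqref{gz}
\[
\Q(\bar U)=-\sum_{i,j}\alpha_iE_{\tau_j}h_i,\qquad w=2\Q(\bar U,W)+\sum_{i,j}\beta_{ij}E_{\tau_j}h_i
\]
for some $W\in\LL_T$ and $\beta_{ij}\in\R$. For small $\varepsilon>0$,
\[
-\Q(\bar U-\varepsilon W)=\sum_{i,j}(\alpha_i-\varepsilon\beta_{ij})E_{\tau_j}h_i+\varepsilon\big(w-\varepsilon\Q(W)\big)\in\mathcal C+\operatorname{int}\mathcal C=\operatorname{int}\mathcal C .
\]
By density there is a loop $\bar Y\in\LL_T$ with $-\Q(\bar Y)\in\operatorname{int}\mathcal C$. After multiplying $\bar Y$ by a constant, the closed ball of radius $1$ around $-\Q(\bar Y)$ lies in a simplex with vertices $c_0,\dots,c_N\in\mathcal C$.

Each $c_j$ is the limit of $\Q$ along a weakly null sequence of loops. We can therefore choose $W_0,\dots,W_N\in\LL_T$ one after the other so that $\Q(W_j)-c_j$, $\Q(\bar Y,W_j)$ and $\Q(W_i,W_j)$, $i<j$, are as small as we wish. Let $\beta_j(\xi)$ be the barycentric coordinates of $\xi-\Q(\bar Y)$ in the simplex. Then $Y_\xi=\bar Y+\sum_j\sqrt{\beta_j(\xi)}\,W_j$ has the required properties.
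\end{proof}

\section{Local null controllability of problem \eqref{sys}}

\begin{proof}[Proof of Theorem \ref{T3}]
\emph{The obstruction.} Let $T<T_1<T_*$, so that $|\Q(W)|\ge c\|W\|^2$ on $\LL_{T_1}$. Fix $e=\lim\Q(W_k)\in\mathcal E_{[0,T_1]}$, with $W_k$ as in the definition of this set. Applying the inequality to $W+\sqrt\varepsilon\,W_k$ and letting $k\to\infty$ gives
\begin{equation}\label{coer}
|\Q(W)+\varepsilon e|\ge c\big(\|W\|^2+\varepsilon\big),\qquad W\in\LL_{T_1},\ \varepsilon>0 .
\end{equation}
In particular $e\ne0$.

Suppose that $Y$ solves \eqref{sys} with $v\in L^2$, $Y_0=\varepsilon e$ for some $\varepsilon>0$, $Y(T)=0$ and $\|Y\|_\infty\le\eta\le1$. Extend $Y$ by zero. We have $\varepsilon+\|Y\|\le C\eta$. By \eqref{lost}, $\varepsilon e+J(G(Y))=0$. Since $G(y)=q(y,y)+o(|y|^2)$,
\begin{equation}\label{drift}
|\Q(Y)+\varepsilon e|\le o(1)\|Y\|^2,
\end{equation}
where $o(1)$ depends only on $\eta$ and tends to $0$ with it.

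Take a bounded $\tilde v$ with $\|v-\tilde v\|\le\varepsilon$. Let $W$ solve the linear system on $[0,T]$ with control $\tilde v$ and $W(0)=0$. Then $\sup_t\|Y(t)-W(t)\|\le C(\varepsilon+\eta\|Y\|)$, and $W(T)\in\NN^\perp$. By Corollary \ref{close}, $W$ extends to a loop in $\LL_{T_1}$ with $\|Y-W\|\le C(\varepsilon+\eta\|Y\|)$. Consequently
\[
|\Q(Y)-\Q(W)|+\big|\|Y\|^2-\|W\|^2\big|\le C(\varepsilon+\eta\|Y\|)(\varepsilon+\|Y\|)\le C\eta\big(\|Y\|^2+\varepsilon\big).
\]
Together with \eqref{coer} and \eqref{drift}, this gives $c(\|Y\|^2+\varepsilon)\le o(1)(\|Y\|^2+\varepsilon)$, which is false for small $\eta$. For such an $\eta$, none of the states $\varepsilon e$ can be steered to zero with $\|Y\|_\infty\le\eta$.

\smallskip
\emph{The controllability.} Let $\kappa T_*<T_1<T$, and take $Y_\xi\in\LL_{T_1}$ from Theorem \ref{onto}. Let $\mathcal Y$ be the Banach space with norm $\|Y/\rho\|_\infty$ on $(0,T)\times(0,1)$. Loops are bounded and $T_1<T$, so $\xi\mapsto Y_\xi$ is continuous and bounded in $\mathcal Y$. On the unit ball of $\mathcal Y$,
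\[
\big\|(G(Y)-G(Y'))/\rho^2\big\|_\infty\le C\big(\|Y\|_{\mathcal Y}+\|Y'\|_{\mathcal Y}\big)\|Y-Y'\|_{\mathcal Y}.
\]
Let $Y_0\neq0$ be small, and put $\varepsilon=2\|Y_0\|_\infty^{1/2}$. By Proposition \ref{source}, the map $R\mapsto\mathcal Z(Y_0,G(\varepsilon Y_\xi+R))$ is a contraction of the ball $\|R\|_{\mathcal Y}\le\varepsilon$, uniformly in $\xi$. Its fixed point $R_\xi$ is continuous in $\xi$, and $\|R_\xi\|_{\mathcal Y}\le C\varepsilon^2$.

The function $Y=\varepsilon Y_\xi+R_\xi$ solves the equation in \eqref{sys} with a control $v$ such that $\|v\|_\infty+\|Y\|_\infty\le C\varepsilon$. Moreover
\[
Y(T)=0,\qquad Y(0)=Y_0-\Pi Y_0-J(G(Y)),\qquad J(G(Y))=\varepsilon^2\Q(Y_\xi)+o(\varepsilon^2),
\]
uniformly in $\xi$. Since $|\Pi Y_0|\le\varepsilon^2/4$, the continuous map
\[
\xi\longmapsto\xi-\varepsilon^{-2}\big(\Pi Y_0+J(G(Y))\big)
\]
sends the closed unit ball of $\NN$ into itself when $\varepsilon$ is small. By Brouwer's theorem it has a fixed point, and at this point $Y(0)=Y_0$.
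\end{proof}

The exponent $\frac12$ cannot be improved, since \eqref{lost} gives $|\Pi Y_0|\le C\|Y\|_\infty^2$ for every small solution with $Y(T)=0$.

\begin{proof}[Proof of Theorem \ref{T1}]
By Theorem \ref{T3}, the system is locally null controllable at every time if and only if $T_*=0$.

\emph{Necessity.} Let $\psi$ satisfy \eqref{alg}. Then $H_\psi>0$ on $[0,T_0]\times\ob\times S$ for some $T_0>0$, so $0\notin\mathcal E_{[0,T_0]}$ by Proposition \ref{osc}. If $T_*=0$, there are unit vectors $Y_k\in\LL_{1/k}$ with $\Q(Y_k)\to0$. Their supports shrink, so $Y_k\rightharpoonup0$ and $0\in\mathcal E_{[0,T_0]}$. This contradiction shows that $T_*>0$.

\emph{Sufficiency.} If no $\psi$ satisfies \eqref{alg}, then $0$ cannot be strictly separated from the compact convex set $\conv h(\{0\}\times\ob\times S)$, and so belongs to it. By Proposition \ref{osc}, $0\in\mathcal E_{[0,T]}$ for every $T>0$. Hence $T_*=0$.
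\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
By Theorem \ref{T3}, the system is locally null controllable at some time if and only if $T_*<\infty$.

\emph{Reformulation of \eqref{freq}.} Let $L^*\psi=\mu\psi$ with $\mu$ real. We show that \eqref{freq} has a solution if and only if $Q_\psi(Y)<0$ for some loop $Y$.

If $Y$ is a loop and $s=\mu/2+i\nu$, then $Z_s=\int e^{-st}Y\,dt$ satisfies the first three conditions in \eqref{freq}. By Plancherel's formula,
\[
Q_\psi(Y)=\frac1{2\pi}\int_\R\int_0^1\psi\cdot q(Z_s,\bar Z_s)\,dx\,d\nu .
\]
This gives one implication. Conversely, assume \eqref{freq}. The functions $\re(e^{st}Z)$ and $\im(e^{st}Z)$ are controlled linear solutions with values in $\NN^\perp$. We turn each into a loop on $[-1,R+1]$ by Corollary \ref{close}. On $[-1,0]$ we subtract a trajectory that steers its value at $t=-1$ to zero, and on $[R,R+1]$ we steer its value at $t=R$ to zero. Because $\re s=\mu/2$, these end pieces contribute $O(1)$ to $Q_\psi$, uniformly in $R$. The two values of $Q_\psi$ thus add up to $R\int\psi\cdot q(Z,\bar Z)\,dx+O(1)$, and one of them is negative for large $R$.

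\emph{Necessity.} If $T_*<\infty$, Theorem \ref{onto} with $\xi=-\psi/|\psi|$ gives a loop with $Q_\psi(Y_\xi)<0$.

\emph{Sufficiency.} The reduction to real eigenvectors is in the spirit of Brammer's theorem \cite{Br}. The real unit eigenvectors of $L^*|_\NN$ form a compact set, possibly empty. So there are nonzero loops $Y_1,\dots,Y_l$ in some $\LL_{T_0}$ such that every real eigenvector $\psi$ has $Q_\psi(Y_j)<0$ for some $j$. By (H) and Proposition \ref{osc}, we can enlarge this list so that the $\Q(Y_j)$ span $\NN$.

Choose $\tau>T_0$ such that $\mu\mapsto e^{-l\tau\mu}$ is injective on the complex spectrum of $L^*|_\NN$. Then $L^*|_\NN$ is a polynomial in $\Xi=e^{-l\tau L^*}|_\NN$. The translates $Y_j^{(kl+j)\tau}$, with $k\ge0$ and $1\le j\le l$, have disjoint supports. Hence every nontrivial finite nonnegative combination of the vectors
\[
g_{kj}=E_{(kl+j)\tau}\Q(Y_j)
\]
is the value of $\Q$ at a nonzero loop.

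Suppose that $T_*=\infty$. Then no such combination vanishes, so the convex cone generated by the $g_{kj}$ is not all of $\NN$. Its dual cone
\[
\mathcal P=\{\psi\in\NN:\ \langle\psi,g_{kj}\rangle\ge0\text{ for all }k,j\}
\]
is therefore nonzero. It is closed and satisfies $\Xi\mathcal P\subset\mathcal P$. The subspace $\mathcal P\cap(-\mathcal P)$ is invariant under $\Xi$, hence under every $e^{tL^*}$. It is thus orthogonal to all the $\Q(Y_j)$, and reduces to $\{0\}$. By the Perron--Frobenius theorem for closed pointed cones, $\Xi$ has an eigenvector $\psi\in\mathcal P$. This is a real eigenvector of $L^*$, say with eigenvalue $\mu$, and $e^{-j\tau\mu}Q_\psi(Y_j)=\langle\psi,g_{0j}\rangle\ge0$ for all $j$. This contradicts the choice of the $Y_j$.
\end{proof}

\begin{remark}\label{R1}
We check the claims made about \eqref{ex}. There $\D=\operatorname{diag}(1,2)$, $A=\lambda_p\D$ and $B=(1,1)^*$, so $\K_r=[(\lambda_p-\lambda_r)\D B\,|\,B]$. Hence $\NN$ is spanned by $\psi=(1,-1)^*\Phi_p$, and $\mu=0$. Each $y\in S$ is a multiple of some $(i\nu+2\sigma,\,i\nu+\sigma)^*$, so $y_1\ne0$, and $H_\psi=\Phi_p(x)|y_1|^2$. The zeros of $\Phi_p$ are simple, so (H) holds and Theorem \ref{T1} gives the nodal criterion. The same criterion holds if $y_1^2$ is replaced by the indefinite term $y_1y_2$, because on $S$ the quantity $\re(y_1\bar y_2)$ is a positive multiple of $\nu^2+2\sigma^2$.

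We return to the term $y_1^2$. For $p=1$ and $\Phi_1>0$, condition \eqref{freq} clearly fails. Now let $\omega=(\alpha,\beta)$, and suppose that $\Phi_p>0$ on $\ob$ and $\int_0^\alpha\Phi_p^3<0$. This is the case for $a\equiv1$, $\Phi_2=-\sqrt2\sin2\pi x$ and $\ob\subset(\frac12,1)$. For smooth $f$ with $\supp f'\subset\omega$, the function
\[
Z=\Big(f,\ \frac12f+\frac12\int_0^1f\Phi_p^2\Big)^*\Phi_p
\]
satisfies the first three conditions in \eqref{freq} with $s=0$, and $\int\psi\cdot q(Z,Z)=\int f^2\Phi_p^3$. This is negative if $f$ is close to $\mathbf 1_{(0,\alpha)}$, and positive if $f\neq0$ is supported in $\omega$. So \eqref{freq} is solvable for both $\psi$ and $-\psi$, and the minimal time is positive and finite.
\end{remark}

\begin{remark}
The minimal time can be explicit, as in the finite-dimensional Example 6.4 of \cite{Co}. Take $n=3$ and
\[
\D=\operatorname{diag}(1,2,3),\qquad B=(1,1,1)^*,\qquad AY=\lambda_1\D Y+Y\times B,\qquad G(Y)=(y_1^2,0,0)^* .
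\]
With $s=\lambda_p-\lambda_1$ one finds $|\det\K_p|=2s^2(s+3)$. So $\NN=B^\perp\Phi_1$ has dimension $2$. For $\psi\ne0$ we have $H_\psi=R\cos(\sqrt3\,t+\vartheta)\Phi_1(x)|y_1|^2$ with $R>0$, and every phase $\vartheta$ occurs. Since $y_1\neq0$ on $S$, (H) holds.

As $h(\pi/\sqrt3,x,y)=-h(0,x,y)$, Proposition \ref{osc} gives $T_*\le\pi/\sqrt3$. If $T\le\pi/\sqrt3$, we can choose $\vartheta$ so that the cosine is nonnegative on $[0,T]$. Then \eqref{lost} and $Y(T)=0$ force $\langle Y_0,\psi\rangle\le0$. By Theorem \ref{T3}, this system is locally null controllable at time $T$ if and only if $T>\pi/\sqrt3$, whatever $a$ and $\omega$ are.
\end{remark}

\end{document}
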